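\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\klucb}{\textsc{kl-ucb}}

\title{Regret lower bounds without consistency:\\ how often the Lai--Robbins bound can be beaten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret lower bound $C(\theta)\log n$ of Lai and Robbins only applies to consistent policies. We drop this assumption and determine the largest proportion of environments $\theta$ in which a policy can have expected regret at most $\gamma C(\theta)\log n$, where $0<\gamma<1$. For Bernoulli arms, as the number $K$ of arms grows, this proportion tends to
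$$\gamma+(1-\gamma)e^{-1/(1-\gamma)}.$$
For policies that treat the arms symmetrically the limit is a step function of $\gamma$, whose highest step is $1/2$. Thus every symmetric policy obeys the Lai--Robbins bound, up to a factor arbitrarily close to one, in asymptotically half of the environments, and one half cannot be improved. Finally, for every $K$, the largest proportion of environments with sub-logarithmic regret is exactly $(1-1/K)^{K-1}$.
\end{abstract}

\section{Introduction and notations}

In a stochastic bandit problem, an agent repeatedly chooses among several sources of random rewards whose laws are unknown. The usual measure of what learning must cost is the bound of \citet{LR85}. That bound is conditional: it concerns the policies that perform well in every environment. We ask what remains of it when nothing is assumed about the policy.

Our model is the following.
\begin{itemize}
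\item There are $K\ge2$ arms. An environment is a vector $\theta=(\mu_1,\dots,\mu_K)\in[0,1]^K$, and arm $k$ gives independent Bernoulli rewards with mean $\mu_k$.
\item A policy pulls one arm per round, using its past observations and possibly some randomization. We write $T_k(n)$ for the number of pulls of arm $k$ in the first $n$ rounds.
\item With $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, the expected regret is $\E_\theta R_n=\sum_k\Delta_k\E_\theta T_k(n)$.
\end{itemize}
A policy is \emph{$\alpha$-consistent} if $\E_\theta R_n=o(n^{\alpha'})$ for all $\theta$ and all $\alpha'>\alpha$. It is \emph{consistent} if it is $0$-consistent, and \emph{Hannan consistent} if $\E_\theta R_n=o(n)$ for all $\theta$. We call it \emph{symmetric} if $\E_\theta R_n$ does not change when the coordinates of $\theta$ are permuted. The usual index policies and Thompson sampling are symmetric when ties are broken at random.

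Let $d(y,z)$ be the Kullback--Leibler divergence between Bernoulli laws with means $y$ and $z$. Set $c_k(\theta)=\Delta_k/d(\mu_k,\mu^*)$ for a suboptimal arm, $c_k(\theta)=0$ for an optimal one, and
$$C(\theta)=\sum_{k=1}^Kc_k(\theta).$$
Consistent policies satisfy $\liminf_n\E_\theta R_n/\log n\ge C(\theta)$ \citep{LR85,BK96}. The policy \klucb{} satisfies $\limsup_n\E_\theta R_n/\log n\le C(\theta)$ for every $\theta$ \citep{GC11}.

\medskip
Our starting point is the work of \citet{SAE11}. They proved the lower bound $(1-\alpha)C(\theta)\log n$ for $\alpha$-consistent policies. They showed that no optimal policy exists once consistency is sufficiently relaxed, and that a Hannan consistent policy can have regret of order $\log\log n$ in some environments. For an arbitrary policy, they proved that there is \emph{at least one} environment in which the regret is not $o(\log n)$. This leaves open whether the environments in which the Lai--Robbins bound fails must be exceptional, or can be nearly all of them. In parametric estimation the corresponding question is answered by a theorem of \citet{LC53}: an estimator can be superefficient only on a null set.

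As far as we know, later work on bandits does not answer it. The logarithmic bounds of \citet{GMS19} assume some form of consistency. The Bayesian bound of \citet{Lai87} holds for all policies, but it concerns an average, which a set of environments of vanishing measure can dominate. \citet{Lat15} describes the trade-offs between worst-case regrets with respect to different arms. \citet{FG21} and \citet{SZZ23} study the trade-off between the expectation and the tail of the regret.

\medskip
To count environments, fix a probability $\Pi$ on an interval $[a,b]\subset[0,1]$, with a density bounded above and below by positive constants on that interval. We measure sets of environments with the product $\Pi^K$. Ordinary volume on $[0,1]^K$ is a special case. For a policy and $\gamma\in(0,1)$, let
$$S_n(\gamma)=\{\theta:\ \E_\theta R_n\le\gamma\,C(\theta)\log n\}.$$
We determine how large this set can be when $K$ is large, and the answers do not depend on $\Pi$. For arbitrary policies, the largest measure tends to
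$$\Phi(\gamma)=\gamma+(1-\gamma)e^{-1/(1-\gamma)}$$
(Theorem~\ref{th:all}). For symmetric policies and $\frac1q<\gamma<\frac1{q-1}$, where $q\ge2$ is an integer, it tends to
$$\Psi_q=\sup_{x>0}\ \Pro\big(\mathrm{Poisson}(x)\equiv1\bmod q\big)$$
(Theorem~\ref{th:sym}). Here $\Psi_2=\frac12$, $\Psi_3=\frac13(1+e^{-\pi/\sqrt3})\approx0.388$, and $\Psi_q\to1/e$. In particular, with many arms, no symmetric policy improves on the Lai--Robbins bound by one percent in 51 percent of the environments. The same constants give the proportion of environments in which the bound $(1-\alpha)C(\theta)\log n$ can be approached (Theorem~\ref{th:alpha}). For sub-logarithmic regret we obtain the exact answer $(1-1/K)^{K-1}$ for every $K$ (Theorem~\ref{th:sublog}).

The impossibility statements in Theorems~\ref{th:all} and~\ref{th:sym} hold at each horizon $n$ larger than a fixed power of $K$, even if the policy knows $n$ and $\Pi$. The matching policies do not use $n$ and are Hannan consistent. We do not determine the optimum for fixed $K$ and $\gamma>0$, nor the symmetric optimum at the jump points $\gamma=1/q$.

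The proofs build a random chain of environments, each obtained from the previous one by turning an ordinary arm into the best arm. A policy that explores too little at one step of the chain must fail during a number of subsequent steps. This leads to a stopping problem, which we solve. The use of a random chain is in the spirit of the proof of Sperner's lemma by \citet{Lub66}. The constant $1/e$ is that of the classical problem of stopping on the last success \citep{Bru00}. Permuting the arms in a change of measure is a familiar device in best-arm identification \citep{SJR17}.

\medskip
Section~\ref{sec:pol} studies the policies that attain our bounds. Section~\ref{sec:all} treats arbitrary policies, Section~\ref{sec:sym} symmetric and $\alpha$-consistent policies, and Section~\ref{sec:sublog} sub-logarithmic regret.

We write $\Delta(\theta)$ for the difference between the two largest means, and $k^*$ for the best arm when it is unique. For $0<x<K$, the quantile $\tau_x$ is defined by $\Pi((\tau_x,b])=x/K$, so that on average $x$ arms lie above $\tau_x$. In statements about $\Pi^K$ we discard the null set where two means are equal or some mean equals $0$, $1$ or the threshold in use.

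\section{Bounds on the expected regret of threshold policies}\label{sec:pol}

The policies of this section test which arms lie above a threshold, and use the outcome to choose a set of arms on which to run \klucb. It is known that a threshold separating the best arm from the others allows bounded regret \citep{BPR13}. Our policies do not know whether their threshold has this property.

A \emph{threshold policy} has three parameters: $\tau\in(0,1)$, $\rho\in[0,1)$, and a map $H$ from sets of arms to sets of arms such that
$$H(A)\supset A\ \text{ for all }A,\qquad H(\emptyset)=\{1,\dots,K\}.$$
It keeps one copy of \klucb{} for each nonempty set of arms, and each copy only sees the rewards of its own pulls. It also keeps a separate test sample for each arm. Let $\hat Y_{k,m}$ be the mean of the first $m$ test rewards of arm $k$, and let $f(t)=\rho\log t+\sqrt{\log t}$. Define $m_k(t)$ as the smallest $m\ge1$ for which one of the following holds:
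\begin{itemize}
\item $\hat Y_{k,m}\le\tau$ and $m\,d(\hat Y_{k,m},\tau)\ge f(t)$;
\item $\hat Y_{k,m}>\tau$ and $m\,d(\hat Y_{k,m},\tau)\ge2\log t$;
\item $m\ge(\log t)^2$.
\end{itemize}
This stopping time is nondecreasing in $t$. The policy proceeds in epochs $t=2,3,\dots$ In epoch $t$ it extends each test sample to size $m_k(t)$ and forms the set
$$\hat A_t=\{k:\hat Y_{k,m_k(t)}>\tau\}.$$
It then lets the copy attached to $H(\hat A_t)$ make one pull.

\begin{prop}\label{prop:pol}
A threshold policy satisfies $\E_\theta R_n=o(n^{1-\rho})$ for every $\theta$. Suppose moreover that the means are distinct and belong to $(0,1)\setminus\{\tau\}$. Let $A=\{k:\mu_k>\tau\}$, and assume that
\begin{equation}\label{eq:prot}
\rho\,|A\setminus A'|>1\quad\text{for every }A'\subset A\text{ such that }k^*\notin H(A').
\end{equation}
Then
\begin{equation}\label{eq:cost}
\limsup_{n\to\infty}\frac{\E_\theta R_n}{\log n}\le\sum_{k\notin A}\frac{\rho\Delta_k}{d(\mu_k,\tau)}+\sum_{k\in A}\frac{2\Delta_k}{d(\mu_k,\tau)}+\sum_{k\in H(A)}c_k(\theta).
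\end{equation}
\end{prop}

Each test misses an arm above $\tau$ with probability about $t^{-\rho}$, which is not summable. Condition~\eqref{eq:prot} says that the combinations of misses which exclude the best arm do have summable probabilities.

\begin{proof}
The first $n$ rounds are contained in epochs $2,\dots,n+1$, so it suffices to bound the regret of these epochs. Constants may depend on $\theta$ and on the parameters.

Apply the Chernoff bound at each $m\le\lceil(\log t)^2\rceil$, and Hoeffding's inequality at the last of these values. This gives
\begin{align}
\Pro_\theta(k\notin\hat A_t)&\le\lceil(\log t)^2\rceil e^{-f(t)}+e^{-2(\mu_k-\tau)^2(\log t)^2}=o(t^{-\rho})&&\text{if }\mu_k>\tau,\label{eq:fn}\\
\Pro_\theta(k\in\hat A_t)&\le\lceil(\log t)^2\rceil t^{-2}+e^{-2(\mu_k-\tau)^2(\log t)^2}=O(t^{-3/2})&&\text{if }\mu_k<\tau.\label{eq:fp}
\end{align}
The tests of different arms are independent, and they are independent of the rewards of the copies. Given the test samples, a copy that contains an optimal arm and makes $s$ pulls has expected regret $O(\log(2+s))$. Any other copy costs at most $1$ per pull.

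If $H(\hat A_t)$ contains no optimal arm, then $\hat A_t$ is nonempty and contains no optimal arm. This is an error of type~\eqref{eq:fn} when $\mu^*>\tau$, and of type~\eqref{eq:fp} otherwise. The expected number of such epochs is therefore $o(n^{1-\rho})$. The tests use $O((\log n)^2)$ pulls, and the first assertion follows.

We turn to~\eqref{eq:cost}. Let $\mu_k<y<\tau$. Then $m_k(t)$ is at most the first $m\ge f(t)/d(y,\tau)$ such that $\hat Y_{k,m}\le y$. By Hoeffding's inequality, $\E_\theta m_k(t)\le f(t)/d(y,\tau)+O(1)$. Letting $y\downarrow\mu_k$ gives the first sum in~\eqref{eq:cost}, and the second sum is obtained in the same way. Condition~\eqref{eq:prot} with $A'=A$ shows that $k^*\in H(A)$, so the copy attached to $H(A)$ contributes at most the third sum.

It remains to show that the other copies contribute $O(1)$. If $k^*\notin H(\hat A_t)$, then either $\hat A_t\not\subset A$, or $\hat A_t=A'\subset A$ with $\rho|A\setminus A'|>1$. By~\eqref{eq:fn}, \eqref{eq:fp} and independence, these events have summable probabilities. This deals with the copies that do not contain $k^*$.

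The remaining copies make at most $N$ pulls, where $N$ is the number of epochs with $\hat A_t\ne A$. As $d(\cdot,\tau)$ is bounded, $m_k(t)\ge c\sqrt{\log t}$ for some $c>0$ and all large $t$. Summing Hoeffding's bound over these sample sizes gives $\Pro_\theta(N>t)=O(e^{-c'\sqrt{\log t}})$ with $c'>0$. Hence $\E_\theta\log(2+N)<\infty$.
\end{proof}

\section{Bounds on arbitrary policies}\label{sec:all}

We now state the main result.

\begin{theo}\label{th:all}
Let $\gamma\in(0,1)$ and $\varepsilon>0$. There are $K_0$ and $s$, depending only on $\gamma$, $\varepsilon$ and $\Pi$, such that the following holds for all $K\ge K_0$.
\begin{enumerate}
\item[(i)] For every policy and every $n\ge K^s$,
$$\Pi^K(S_n(\gamma))\le\Phi(\gamma)+\varepsilon.$$
\item[(ii)] There is a Hannan consistent policy such that
$$\Pi^K\Big(\theta:\ \limsup_{n\to\infty}\frac{\E_\theta R_n}{\log n}<\gamma C(\theta)\Big)\ge\Phi(\gamma)-\varepsilon.$$
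\end{enumerate}
\end{theo}

By Fatou's lemma, the policy in (ii) satisfies $\liminf_n\Pi^K(S_n(\gamma))\ge\Phi(\gamma)-\varepsilon$, so the two parts match. We first describe a typical environment, then solve a stopping problem, and finally connect the two.

\subsection{Typical environments}

The point of this subsection is that $C(\theta)$ comes from many ordinary arms, whose contributions hardly depend on the exact value of $\mu^*$. All limits are as $K\to\infty$. Put $h=(\log K)^2/K$ and
$$
\begin{array}{lll}
\delta=(\log K)^6/K,&D(y)=d(y,b)&\text{if }b<1,\\[2pt]
\delta=(\log K)^{-2},&D(y)=(1-y)\log K&\text{if }b=1.
\end{array}
$$
Let $B=[a+\delta,b-\delta]$, and call an arm \emph{ordinary} if its mean is in $B$. Define
$$w(y)=\frac{b-y}{D(y)}\IND_{y\in B},\qquad V(\theta)=\sum_kw(\mu_k),\qquad W=K\int w\,d\Pi.$$
We use the identity $d(y,z)=\int_y^z\frac{u-y}{u(1-u)}du$ and the standard bounds
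\begin{equation}\label{eq:kl}
\max\Big\{2(y-z)^2,\ \frac{(y-z)^2}{2\max(1-y,1-z)}\Big\}\le d(y,z)\le\frac{(y-z)^2}{z(1-z)}.
\end{equation}
If $b<1$, then $w(y)$ is of order $1/(b-y)$ on $B$ and $W$ is of order $K\log K$. If $b=1$, then $w=1/\log K$ on $B$ and $W\sim K/\log K$. In both cases $\|w\|_\infty=o(W)$.

\begin{lemm}\label{lem:typ}
Fix $L>1$, $q\ge2$, $x>0$ and $\rho\ge0$, and deterministic sets of arms $J$ with $|J|/K\to\sigma$. With $A=\{k:\mu_k>\tau_x\}$, set
$$U(\theta)=\sum_{k\notin A}\frac{\rho\Delta_k}{d(\mu_k,\tau_x)}+\sum_{k\in A}\frac{2\Delta_k}{d(\mu_k,\tau_x)}+\sum_{k\in A\cup J}c_k(\theta).$$
\begin{enumerate}
\item[(a)] Uniformly in $y\in B$ and $z\in[\tau_L,\tau_{1/L}]$, we have $\frac{z-y}{b-y}\to1$ and $\frac{d(y,z)}{D(y)}\to1$.
\item[(b)] $W\cdot\sup\big\{\frac{d(y,y')}{b-y}:\ y,y'\in B,\ |y-y'|\le qh\big\}\to0$.
\item[(c)] $\Pi^K(\tau_L<\mu^*\le\tau_{1/L})\to e^{-1/L}-e^{-L}$. With probability tending to one, $\Delta(\theta)\ge K^{-2}$ and consecutive means in increasing order differ by at most $h$.
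\item[(d)] In $\Pi^K$-probability, $V/W\to1$, $C/W\to1$ and $U/W\to\rho+\sigma$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) The quantity $K(b-z)$ stays between two positive constants, and $K\delta\to\infty$. This gives the first limit. If $b<1$, the integral formula gives $d(y,b)-d(y,z)=O((b-y)/K)$, whereas $d(y,b)\ge2(b-y)^2$. If $b=1$, we use $0\le y\log(z/y)\le1-y$ to get
$$d(y,z)=(1-y)\log\frac{1-y}{1-z}-y\log\frac zy=(1-y)\big(\log K+O(\log\log K)\big).$$

(b) By~\eqref{eq:kl}, the ratio is at most $q^2h^2/(y'(1-y')(b-y))$. If $b=1$, this is at most $q^2h^2/\delta^3$. If $b<1$, it is $O(h^2/\delta)$, because $y'$ and $b-y$ are at least $\delta$ and their sum is at least $b-qh$. Both bounds are $o(1/W)$.

(c) We have $\Pi^K(\mu^*\le\tau_u)=(1-u/K)^K$. The gap between the two largest of $K$ uniform variables, multiplied by $K$, converges in law to an exponential variable. Since $\Pi$ has a bounded density, $1/(K\Delta(\theta))$ is therefore tight. Finally, a given subinterval of $[a,b]$ of length $h/2$ contains no mean with probability at most $e^{-cKh}$ for some $c>0$, and a union bound over $O(1/h)$ intervals applies.

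(d) As $\|w\|_\infty=o(W)$, Chebyshev's inequality gives $V/W\to1$ and $\sum_{k\in J}w(\mu_k)/W\to\sigma$. By (a) and (c), with $L$ arbitrarily large, the ordinary arms contribute $(1+o(1))W$ to $C$ and $(\rho+\sigma+o(1))W$ to $U$, in probability. Here we used that no ordinary arm is in $A$ for large $K$. It remains to prove that, for $z=\mu^*$ and for $z=\tau_x$,
\begin{equation}\label{eq:edge}
\sum_{k\ne k^*:\ \mu_k\notin B}\frac{\Delta_k}{d(\mu_k,z)}=o(W)\quad\text{in probability}.
\end{equation}
For a large constant $\Lambda$, with probability arbitrarily close to one, $b-z\le\Lambda/K$ and $|\mu_k-z|\ge1/(\Lambda K)$ for all $k\ne k^*$. On this event put $u=b-\mu_k\ge\Delta_k$ and $v=b-z$. Distinguishing whether $u\ge2\Lambda/K$ or not, we get $|u-v|\ge\max(u,v)/(2\Lambda^2)$.

If $b=1$, each term of~\eqref{eq:edge} is then $O(1)$ by~\eqref{eq:kl}, and the expected number of terms is $O(K\delta)=o(W)$. If $b<1$, each term is $O(\min(K,1/u))$. The expected sum of these bounds over the arms outside $B$ is $O(K\log(K\delta)+K\delta)=O(K\log\log K)=o(W)$. Markov's inequality concludes.
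\end{proof}

\subsection{A stopping problem}

Consider the following game. The points of a Poisson process are revealed one at a time, and a player may select each point as it appears. She wins if she selects the last one. After each selection, however, she must let a number of points pass.

Formally, fix $L>0$, let $e_1,e_2,\dots$ be independent standard exponential variables, and put $x_i=L-e_1-\dots-e_i$. Let $M$ be the number of $i\ge1$ with $x_i>0$, so that $x_1>\dots>x_M$ is a Poisson process of rate one on $(0,L)$. Let $(\F_i)$ be a filtration such that $x_i$ is $\F_i$-measurable and $(e_j)_{j>i}$ is independent of $\F_i$. We denote by $I$ the integration operator, $I\kappa(x)=\int_0^x\kappa(y)dy$.

\begin{lemm}\label{lem:stop}
For $i\ge1$, let $E_i\in\F_i$ be contained in $\{x_i>0\}$, and let $N_i\in\{1,2,\dots,\infty\}$ be conditionally independent of $(e_j)_{j>i}$ given $\F_i$. Assume that, on $E_i$, no $E_j$ with $i<j<i+N_i$ occurs. Let $\kappa\ge0$ be a continuous function such that, for every $i$,
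$$\sum_{r\ge0}\Pro(N_i>r\mid\F_i)\,I^r\kappa(x_i)\ge1\quad\text{on }E_i.$$
Then the event $E_M:=\bigcup_i(E_i\cap\{M=i\})$ satisfies $\Pro(E_M)\le\int_0^\infty e^{-x}\kappa(x)dx$.
\end{lemm}

\begin{proof}
Let $g(x)=e^{-x}\kappa(x)\IND_{x>0}$. On $\{x_i>0\}$ we have $\Pro(M=i\mid\F_i)=e^{-x_i}$ and, for $r\ge1$,
$$\E[g(x_{i+r})\mid\F_i]=\int_0^{x_i}\frac{(x_i-y)^{r-1}}{(r-1)!}e^{-(x_i-y)}g(y)\,dy=e^{-x_i}I^r\kappa(x_i).$$
The two extreme terms are also equal for $r=0$. By conditional independence,
$$\Pro(E_M)=\sum_i\E\big[\IND_{E_i}e^{-x_i}\big]\le\E\sum_i\IND_{E_i}\sum_{0\le r<N_i}g(x_{i+r}).$$
The blocks of indices $[i,i+N_i)$ for which $E_i$ occurs are disjoint. The right-hand side is thus at most $\E\sum_jg(x_j)=\int_0^Lg(x)dx$.
\end{proof}

In our application, $N_i$ is the time at which a random walk with nonnegative steps reaches $1$. The policy chooses the law of the steps, and only their mean is constrained. The next lemma gives one function $\kappa$ that works for all these laws.

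\begin{lemm}\label{lem:walk}
Let $Z_1,Z_2,\dots$ be i.i.d.\ nonnegative variables with mean at most $\gamma<1$. Let $G_0=1$, $G_r=\Pro(Z_1+\dots+Z_r<1)$, and $\kappa(x)=(1-(1-\gamma)x)_+$. Then
$$\sum_{r\ge0}G_r\,I^r\kappa(x)\ge1\ \text{ for all }x\ge0,\qquad\text{and}\qquad\int_0^\infty e^{-x}\kappa(x)dx=\Phi(\gamma).$$
\end{lemm}

\begin{proof}
The integral is elementary. Put $\beta=1-\gamma$. On $[1/\beta,\infty)$ the function $\kappa$ vanishes and each $I^r\kappa$ with $r\ge1$ is nondecreasing. We may therefore assume $t:=\beta x\le1$. Then
$$I^r\kappa(x)=\beta^{-r}\Big(\frac{t^r}{r!}-\frac{t^{r+1}}{(r+1)!}\Big)\ge0.$$
Let $p=\Pro(Z_1<1)>0$, and let $Y_1,Y_2,\dots$ be i.i.d.\ with the law of $Z_1$ given $Z_1<1$. Set $c=1-\E Y_1\in(0,1]$ and $g_r=\Pro(Y_1+\dots+Y_r<1)$, so that $g_0=g_1=1$. We have $G_r=p^rg_r$ and $pc=1-\E\min(Z_1,1)\ge\beta$. It is thus enough to prove
\begin{equation}\label{eq:walk}
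\sum_{r\ge0}\frac{g_r}{c^r}\Big(\frac{t^r}{r!}-\frac{t^{r+1}}{(r+1)!}\Big)\ge1.
\end{equation}

If $c\le\frac12$, the first two terms already give at least $(1-t)+2(t-t^2/2)=1+t-t^2\ge1$.

If $c>\frac12$, put $a_r=(t/c)^r/r!$. Since $t/c\le2$, the sequence $(a_r)_{r\ge1}$ is nonincreasing. The left-hand side of~\eqref{eq:walk} equals
$$\sum_{r\ge0}g_r(a_r-ca_{r+1})=1+\sum_{r\ge1}a_r(g_r-cg_{r-1}).$$
Let $N$ be the first $r$ such that $Y_1+\dots+Y_r\ge1$. By Wald's identity, for each $m\ge1$,
$$\sum_{r=1}^m(g_r-cg_{r-1})=(1-c)\sum_{r=0}^{m-1}g_r-(1-g_m)=\E\big[Y_1+\dots+Y_{\min(N,m)}\big]-\Pro(N\le m)\ge0.$$
Summation by parts gives $\sum_{r\ge1}a_r(g_r-cg_{r-1})\ge0$.
\end{proof}

\subsection{From environments to the stopping problem}

We use the usual change of measure in the following form. If $\theta,\theta'\in(0,1)^K$ have unique and different best arms, then for every policy
\begin{equation}\label{eq:bh}
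\sum_k\E_\theta T_k(n)\,d(\mu_k,\mu'_k)\ge\log\frac{n\min(\Delta(\theta),\Delta(\theta'))}{4(\E_\theta R_n+\E_{\theta'}R_n)}.
\end{equation}
Indeed, the left-hand side is the divergence $\mathrm{KL}$ between the two laws of the history, and $\Pro_\theta(E)+\Pro_{\theta'}(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$ \citep[Lemma~15.1 and Theorem~14.2]{LS20}. Take for $E$ the event that the best arm of $\theta$ is pulled at most $n/2$ times. Then $\E_\theta R_n\ge\frac n2\Delta(\theta)\Pro_\theta(E)$ and $\E_{\theta'}R_n\ge\frac n2\Delta(\theta')\Pro_{\theta'}(E^c)$, which gives~\eqref{eq:bh}.

\begin{proof}[Proof of Theorem~\ref{th:all}(i)]
Fix $L>1$, and $\eta\in(0,\frac14)$ so small that
$$\gamma':=\frac{(1+\eta)^3}{(1-\eta)(1-2\eta)}\,\gamma<1.$$
Let $n\ge K^{8/\eta}$. Below, $K$ is large and $o(1)$ refers to $K\to\infty$, in both cases uniformly in $n$ and in the policy.

\medskip\noindent\emph{Step 1: exploration levels.} Let $S$ be the set of $\theta\in S_n(\gamma)\cap(0,1)^K$ such that
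$$\tau_L<\mu^*\le\tau_{1/L},\quad C(\theta)\le(1+\eta)W,\quad V(\theta)\ge(1-\eta)W,\quad\Delta(\theta)\ge K^{-2},$$
and such that consecutive means differ by at most $h$. By Lemma~\ref{lem:typ},
\begin{equation}\label{eq:loss}
\Pi^K(S_n(\gamma))\le\Pi^K(S)+1-e^{-1/L}+e^{-L}+o(1).
\end{equation}
On $S$ the regret is at most $K^2\log n$. So if $\theta,\theta'\in S$ have different best arms, \eqref{eq:bh} gives
\begin{equation}\label{eq:info}
\sum_k\E_\theta T_k(n)\,d(\mu_k,\mu'_k)\ge\log\frac n{8K^4\log n}\ge(1-\eta)\log n.
\end{equation}
For $\theta\in S$, define the \emph{level} of an ordinary arm $k$ by
$$\ell_k(\theta)=\frac{1+\eta}{1-\eta}\cdot\frac{D(\mu_k)\,\E_\theta T_k(n)}{\log n},$$
and give level $0$ to the other arms. By Lemma~\ref{lem:typ}(a), an ordinary arm satisfies $b-\mu_k\le(1+\eta)\Delta_k$ and
\begin{equation}\label{eq:one}
\E_\theta T_k(n)\,d(\mu_k,z)\le(1-\eta)\,\ell_k(\theta)\log n\qquad\text{for }z\in[\tau_L,\tau_{1/L}].
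\end{equation}
The first of these inequalities, together with $\E_\theta R_n\le\gamma(1+\eta)W\log n$, gives
\begin{equation}\label{eq:budget}
\sum_kw(\mu_k)\ell_k(\theta)\le(1-2\eta)\gamma'W.
\end{equation}
Say that $\theta'$ is obtained from $\theta$ by \emph{raising} a nonempty set $Q$ of ordinary arms if the means of these arms are replaced with values above the best mean of $\theta$, the other means being unchanged. If both environments are in $S$, the new values lie in $[\tau_L,\tau_{1/L}]$. Then \eqref{eq:info} and~\eqref{eq:one} yield
\begin{equation}\label{eq:block}
\sum_{k\in Q}\ell_k(\theta)\ge1.
\end{equation}

\noindent\emph{Step 2: a random chain.} Draw $\theta^0$ with independent coordinates, each distributed as $\Pi$ conditioned on $[a,\tau_L]$. Given $\theta^0$, draw independent labels $k_1,k_2,\dots$, each equal to $k$ with probability $p_k=w(\mu^0_k)/V(\theta^0)$. (If $V(\theta^0)=0$, take them uniform.) Independently, draw the points $x_i$ of the stopping problem. For $1\le i\le M$, obtain $\theta^i$ from $\theta^{i-1}$ by setting the mean of arm $k_i$ to $\tau_{x_i}$. This arm becomes the best one. Let $\F_i$ be generated by $\theta^0$ and $(e_j,k_j)_{j\le i}$, and let
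$$E_i=\{x_i>0,\ \ k_1,\dots,k_i\text{ are distinct},\ \ \theta^i\in S\}.$$

We claim that
\begin{equation}\label{eq:end}
\Pro(E_M)\ge\Pi^K(S)-o(1).
\end{equation}
To see this, we compute the density with respect to $\Pi^K$ of the law of $\theta^M$, restricted to the event that $k_1,\dots,k_M$ are distinct. Consider an environment $\theta$ with $m$ means above $\tau_L$. It determines $M=m$, the labels $k_1,\dots,k_m$ and the points $x_1,\dots,x_m$. Only the initial means $y_1,\dots,y_m$ of these arms have to be integrated out. The ordered points have density $e^{-L}$ on $\{M=m\}$, and $x\mapsto\tau_x$ sends Lebesgue measure on $(0,L)$ to $K\Pi$ on $(\tau_L,b)$. When $V(\theta)>0$, the density at $\theta$ is therefore
$$\frac{e^{-L}K^m}{(1-L/K)^K}\int\frac{w(y_1)\cdots w(y_m)}{\big(V(\theta)+w(y_1)+\dots+w(y_m)\big)^m}\,\Pi^m(dy)\ \ge\ \Big(\frac W{V(\theta)+m\|w\|_\infty}\Big)^m.$$
Under $\Pi^K$, the variable $m$ has mean $L$ and $V/W\to1$. Since $\|w\|_\infty=o(W)$, this lower bound tends to $1$ in probability. This proves~\eqref{eq:end}.

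\medskip\noindent\emph{Step 3: waiting times.} On $E_i$, let $N_i$ be the first $r\ge1$ such that
$$\ell_{k_{i+1}}(\theta^i)+\dots+\ell_{k_{i+r}}(\theta^i)\ge1,$$
with $N_i=\infty$ if there is none. Off $E_i$, put $N_i=1$. If $E_i$ and $E_j$ both occur with $i<j$, then $\theta^j$ is obtained from $\theta^i$ by raising the distinct ordinary arms $k_{i+1},\dots,k_j$. By~\eqref{eq:block}, $j\ge i+N_i$.

Given $\F_i$, the terms of the sum defining $N_i$ are i.i.d.\ and independent of $(e_j)_{j>i}$. The ordinary arms of $\theta^i$ have kept their initial means, and $V(\theta^0)\ge V(\theta^i)\ge(1-\eta)W$ on $E_i$. By~\eqref{eq:budget}, the mean of each term is
$$\sum_kp_k\ell_k(\theta^i)=\frac1{V(\theta^0)}\sum_kw(\mu^i_k)\ell_k(\theta^i)\le\gamma'.$$
Lemmas~\ref{lem:stop} and~\ref{lem:walk} give $\Pro(E_M)\le\Phi(\gamma')$. With~\eqref{eq:loss} and~\eqref{eq:end},
$$\Pi^K(S_n(\gamma))\le\Phi(\gamma')+1-e^{-1/L}+e^{-L}+o(1).$$
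As $\Phi$ is continuous, it remains to take $\eta$ small, $L$ large and $s=8/\eta$.
\end{proof}

The matching policy combines a threshold with the restriction to a subset of the arms, a common idea in problems with many arms \citep{Ber97}.

\begin{proof}[Proof of Theorem~\ref{th:all}(ii)]
Choose $\sigma\in(0,\gamma)$ with $\Phi(\sigma)>\Phi(\gamma)-\varepsilon$, and $\rho\in(0,\gamma-\sigma)$. Let $x=1/(1-\sigma)$ and $J=\{1,\dots,\lfloor\sigma K\rfloor\}$. Consider the threshold policy with $\tau=\tau_x$ and $H(A')=A'\cup J$ for $A'\ne\emptyset$.

Suppose that $|A|=1$, or that $|A|\ge2$ and $k^*\in J$. Then $k^*\in H(A')$ for every $A'\subset A$, so~\eqref{eq:prot} holds, and the right-hand side of~\eqref{eq:cost} is $U(\theta)$. By Lemma~\ref{lem:typ}(d), $U(\theta)<\gamma C(\theta)$ with probability tending to one. Under $\Pi^K$, the variable $|A|$ is binomial with parameters $K$ and $x/K$, and $k^*$ is uniform and independent of $|A|$. The probability of the case considered thus tends to
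$$xe^{-x}+\sigma(1-e^{-x}-xe^{-x})=\sigma+(1-\sigma)e^{-x}=\Phi(\sigma).$$
The policy is Hannan consistent by Proposition~\ref{prop:pol}.
\end{proof}

\section{Bounds on symmetric and $\alpha$-consistent policies}\label{sec:sym}

The policy just described favours a fixed set of arms. A symmetric policy cannot do this, and the answer changes.

\begin{theo}\label{th:sym}
Let $q\ge2$ be an integer, $\frac1q<\gamma<\frac1{q-1}$ and $\varepsilon>0$. There are $K_0$ and $s$, depending only on $\gamma$, $\varepsilon$ and $\Pi$, such that the following holds for all $K\ge K_0$.
\begin{enumerate}
\item[(i)] For every symmetric policy and every $n\ge K^s$, we have $\Pi^K(S_n(\gamma))\le\Psi_q+\varepsilon$.
\item[(ii)] There is a symmetric Hannan consistent policy such that $\limsup_n\E_\theta R_n/\log n<\gamma C(\theta)$ on a set of measure at least $\Psi_q-\varepsilon$.
\end{enumerate}
\end{theo}

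Since $\Psi_2=\sup_xe^{-x}\sinh x=\frac12$, part (i) is a Lai--Robbins theorem for the median. For any symmetric policies, the median of $\E_\theta R_n/(C(\theta)\log n)$ under $\Pi^K$ is at least $1-o(1)$ when $K\to\infty$ and $\log n/\log K\to\infty$.

The reason is that neighbouring means are very close. Up to a permutation, raising any ordinary arm is then almost the same as raising the least explored one, and the waiting time becomes deterministic. We begin with the corresponding function $\kappa$.

\begin{lemm}\label{lem:mod}
There is a continuous $\kappa\ge0$ such that $\sum_{r=0}^{q-1}I^r\kappa\ge1$ on $[0,\infty)$ and $\int_0^\infty e^{-x}\kappa(x)dx\le\Psi_q$.
\end{lemm}

\begin{proof}
Let $P(x)=\sum_{j\ge0}x^{jq}/(jq)!$, so that $P-I^qP=1$ and $e^{-x}IP(x)=\Pro(\mathrm{Poisson}(x)\equiv1\bmod q)$. Let $\bar x\in(0,\infty]$ be the first zero of $P-IP$. Put $\kappa=P-IP$ before $\bar x$ and $\kappa=0$ from $\bar x$ on. Up to $\bar x$, the sum telescopes to $P-I^qP=1$. From $\bar x$ on, its first term vanishes and the others are nondecreasing. Finally, $e^{-x}\kappa(x)$ is the derivative of $e^{-x}IP(x)$ on $(0,\bar x)$, which bounds the integral.
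\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
(i) We keep Steps 1 and 2 of the proof of Theorem~\ref{th:all}(i), with $\eta$ so small that $(q-1)\gamma'<1$. The set $S$ is now invariant under permutations. We claim that, for large $K$, no $\theta'\in S$ is obtained from some $\theta\in S$ by raising a set $Q$ of $r\le q-1$ ordinary arms.

Suppose otherwise. Let $Q'$ consist of $r$ ordinary arms of $\theta$ with the smallest levels. The other ordinary arms have total weight at least $V(\theta)-q\|w\|_\infty\ge(1-2\eta)W$. By~\eqref{eq:budget}, every arm in $Q'$ has level at most $\gamma'$.

Define a permutation $\theta''$ of $\theta'$ as follows. The arms of $Q'$ receive the $r$ raised values. The ordinary arms of $\theta$ outside $Q'$, listed by increasing mean, receive in increasing order the means of the ordinary arms of $\theta$ outside $Q$. The remaining arms keep their means. Then $\theta''\in S$, and its best arm differs from that of $\theta$.

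When $r$ entries are deleted from a sorted list, the $j$-th remaining entry has original rank between $j$ and $j+r$. Hence an ordinary arm $k\notin Q'$ satisfies $|\mu''_k-\mu_k|\le qh$. Moreover, \eqref{eq:budget} implies that the sum of $(b-\mu_k)\E_\theta T_k(n)$ over ordinary arms is at most $W\log n$. Lemma~\ref{lem:typ}(b) therefore gives
$$\sum_{k\notin Q'}\E_\theta T_k(n)\,d(\mu_k,\mu''_k)=o(1)\log n.$$
By~\eqref{eq:one}, the arms of $Q'$ add at most $(1-\eta)(q-1)\gamma'\log n$. For large $K$ this contradicts~\eqref{eq:info} for the pair $\theta,\theta''$, and the claim is proved.

We can thus apply Lemma~\ref{lem:stop} with $N_i=q$ and the function of Lemma~\ref{lem:mod}. This gives $\Pro(E_M)\le\Psi_q$, and we conclude with~\eqref{eq:loss} and~\eqref{eq:end}.

(ii) Choose $\rho\in(\frac1q,\gamma)$, and $x$ such that $\Pro(\mathrm{Poisson}(x)\equiv1\bmod q)>\Psi_q-\varepsilon$. Take the threshold policy with $\tau=\tau_x$ and
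$$H(A')=\begin{cases}A'&\text{if }|A'|\equiv1\bmod q,\\ \{1,\dots,K\}&\text{otherwise.}\end{cases}$$
The congruence detects up to $q-1$ missed arms, as in the asymmetric error-detecting codes of \citet{Bor82}. Suppose that $|A|\equiv1\bmod q$, so that $k^*\in A$. If $A'\subset A$ and $k^*\notin H(A')$, then $A'\ne A$ and $|A'|\equiv1\bmod q$. Hence $\rho|A\setminus A'|\ge\rho q>1$, which is~\eqref{eq:prot}. The right-hand side of~\eqref{eq:cost} is $U(\theta)$ with $J=\emptyset$, and $U/C\to\rho<\gamma$ in probability. Since $|A|$ converges in law to $\mathrm{Poisson}(x)$, the required measure is reached for large $K$.

To make the policy symmetric, relabel the arms uniformly at random before the first round. The condition on $|A|$ and the bound $U(\theta)$ do not depend on the labels, so the conclusion is preserved.
\end{proof}

The same constants describe the bound of \citet{SAE11} for $\alpha$-consistent policies, this time without symmetry. That bound can be approached, but only on a limited part of the environments at once.

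\begin{theo}\label{th:alpha}
Let $q\ge2$, $\frac1q<1-\alpha<\frac1{q-1}$ and $\varepsilon>0$. For every $\gamma>1-\alpha$ close enough to $1-\alpha$, and then for every large enough $K$, the following holds.
\begin{enumerate}
\item[(i)] Every $\alpha$-consistent policy satisfies $\limsup_n\Pi^K(S_n(\gamma))\le\Psi_q+\varepsilon$.
\item[(ii)] Some $\alpha$-consistent policy satisfies $\liminf_n\Pi^K(S_n(\gamma))\ge\Psi_q-\varepsilon$.
\end{enumerate}
\end{theo}

\begin{proof}
For (ii), use the policy of Theorem~\ref{th:sym}(ii) with $\rho=1-\alpha$. It is $\alpha$-consistent by Proposition~\ref{prop:pol}.

For (i), we use the bound of \citet[Section~4]{SAE11} for a suboptimal arm:
$$\liminf_{n\to\infty}\frac{\E_\theta T_k(n)}{\log n}\ge\frac{1-\alpha}{d(\mu_k,\mu^*)}.$$
In our model it follows from~\eqref{eq:bh}, by moving $\mu_k$ just above $\mu^*$. With Lemma~\ref{lem:typ}(a), it shows that the expression defining the level of an ordinary arm has lower limit at least $(1-\alpha)/(1-\eta)$ as $n\to\infty$, whenever $\tau_L<\mu^*\le\tau_{1/L}$. We may therefore add to the definition of $S$ that all ordinary arms have level at least $1-\alpha$. The measure removed tends to $0$ as $n\to\infty$.

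In Step 3, give level $1-\alpha$ instead of $0$ to the arms that are not ordinary. This does not affect~\eqref{eq:block}. The steps of the walk are now at least $1-\alpha$. Their mean is still at most $\gamma'$, being a convex combination of $1-\alpha$ and of $\sum_kw(\mu_k^i)\ell_k(\theta^i)/V(\theta^i)\le\gamma'$. Markov's inequality, applied to the excess over $(q-1)(1-\alpha)$ of the sum of $q-1$ steps, gives
$$\Pro(N_i\le q-1\mid\F_i)\le\xi:=\frac{(q-1)(\gamma'-1+\alpha)}{1-(q-1)(1-\alpha)}\quad\text{on }E_i.$$
The number $\xi$ tends to $0$ as $\gamma\downarrow1-\alpha$ and $\eta\downarrow0$. Lemma~\ref{lem:stop}, applied to the function of Lemma~\ref{lem:mod} divided by $1-\xi$, gives $\Pro(E_M)\le\Psi_q/(1-\xi)$. We conclude with~\eqref{eq:loss} and~\eqref{eq:end}.
\end{proof}

\section{Hannan consistency and sub-logarithmic regret}\label{sec:sublog}

We finally consider the environments in which the regret is $o(\log n)$. Here no limit in $K$ is needed.

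\begin{theo}\label{th:sublog}
For every $K\ge2$ and every policy,
$$\Pi^K\big(\theta:\ \E_\theta R_n=o(\log n)\big)\le\Big(1-\frac1K\Big)^{K-1}.$$
Equality holds for a symmetric Hannan consistent policy.
\end{theo}

The single environment found by \citet[Section~5.1]{SAE11} can thus be replaced with a set of measure at least $\frac12$. This guarantee increases to $1-1/e$ with the number of arms.

\begin{proof}
For equality, take the threshold policy with $\tau=\tau_1$, $\rho=0$ and $H(A')=A'$ for $A'\ne\emptyset$, and relabel the arms at random. When $|A|=1$, condition~\eqref{eq:prot} holds and the right-hand side of~\eqref{eq:cost} is zero. This case has probability $(1-1/K)^{K-1}$.

Now fix any policy. Let $S$ be the Borel set of environments with distinct means in $(a,b)$ and regret $o(\log n)$. Let $\mathcal M_k$ be the set of values taken by $\mu_k$ in those $\theta\in S$ whose best arm is $k$. It is analytic, hence Lebesgue measurable. Call arm $k$ \emph{marked} if $\mu_k\in\mathcal M_k$.

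In every $\theta'\in S$ the best arm is marked, and no other arm is. Indeed, if a suboptimal arm $k$ were marked, there would be $\theta\in S$ with best arm $k$ and $\mu_k=\mu'_k$. The left-hand side of~\eqref{eq:bh} would then be $o(\log n)$, and its right-hand side at least $(1-o(1))\log n$.

We must therefore bound the probability that the best arm is the only marked arm. After an increasing change of variable, the means are uniform on $[0,1]$. Let $F_k(u)$ be the Lebesgue measure of $[0,u]\setminus\mathcal M_k$, and let $t_k=F_k(1)$. Then $1-F_k'$ is almost everywhere the indicator of $\mathcal M_k$, and $F_k(u)\le u\wedge t_k$. The probability in question is
\begin{align*}
\sum_k\int_0^1(1-F_k')\prod_{j\ne k}F_j\,du&=\int_0^1\sum_k\prod_{j\ne k}F_j\,du-\prod_kt_k\\
&\le\Gamma(t):=\int_0^1\sum_k\prod_{j\ne k}(u\wedge t_j)\,du-\prod_kt_k.
\end{align*}

We show that averaging two coordinates does not decrease the symmetric function $\Gamma$. Suppose $t_1<t_2$, and put
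$$P(u)=\prod_{j\ge3}(u\wedge t_j),\qquad Q(u)=\sum_{k\ge3}\ \prod_{j\ge3,\,j\ne k}(u\wedge t_j),$$
with $P=1$ and $Q=0$ if $K=2$. The integrand of $\Gamma$ is $\big((u\wedge t_1)+(u\wedge t_2)\big)P+(u\wedge t_1)(u\wedge t_2)Q$. Hence
$$\partial_1\Gamma-\partial_2\Gamma=\int_{t_1}^{t_2}\Big(P(u)+uQ(u)+\int_{t_2}^1Q-P(1)\Big)du.$$
Since $P'\le Q$ almost everywhere, $P(1)\le P(u)+\int_u^1Q$. Therefore
$$\partial_1\Gamma-\partial_2\Gamma\ge\int_{t_1}^{t_2}\Big(uQ(u)-\int_u^{t_2}Q\Big)du=t_1\int_{t_1}^{t_2}Q\ge0.$$
Repeatedly averaging the largest and the smallest coordinates makes all of them converge to their mean $\bar t$. By continuity,
$$\Gamma(t)\le\Gamma(\bar t,\dots,\bar t)=K\bar t^{\,K-1}(1-\bar t)\le\Big(1-\frac1K\Big)^{K-1},$$
as required.
\end{proof}

\end{document}
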